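# NEAREST NEIGHBOR ESTIMATES OF ENTROPY OVER ALL PROJECTIONS: THE WORST-CASE BIAS FOR LOG-CONCAVE DATA OF GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

The $k^{th}$ nearest neighbor estimator of entropy is often applied to a projection chosen from the same data. We determine its error simultaneously over all orthogonal projections from dimension $p$ to a fixed dimension $q$. Let the $n$ observations be independent with a common isotropic log-concave density, let $p$ be allowed to grow with $n$, and let $p-q<k=o(n)$. The largest overestimate tends to zero, while the largest underestimate is $\Lambda_n+o(1+\Lambda_n)$ in every mean, where

$$\Lambda_n=\frac{k^2\ln(n/k)}{n(k-p+q)}.$$

The leading term is the same for all such densities, and uniform consistency holds if and only if $\Lambda_n\to0$. For fixed $p$ and $k$ and an arbitrary density of finite entropy, we show that uniform strong consistency holds if and only if $k>p-q$ and $E\ln(1+|X|)<\infty$. Consequences for projection pursuit and independent component analysis are given.

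**Key Words and Phrases:** Bias, entropy, high dimension, $k^{th}$ nearest neighbor, log-concave density, projection pursuit, uniform consistency.

## 1. INTRODUCTION

A large molecule has too many internal coordinates for its entropy to be estimated directly. One remedy is to rotate the coordinates into weakly dependent groups and to estimate the entropy of each group (Hensen, Lange, and Grubmüller, 2010). Estimated entropies are likewise optimized over directions in projection pursuit (Huber, 1985) and in independent component analysis (Learned-Miller and Fisher, 2003; Stögbauer, Kraskov, Astakhov, and Grassberger, 2004). In these procedures the data select the projection, so consistency for each fixed projection is not enough.

Let $X_1,\dots,X_n$ be independent copies of a $p$-dimensional vector $X$ with density $f$ and entropy $H(f)=-E\ln f(X)$. Fix $q\le p$, and let $\mathcal A$ be the set of $q\times p$ matrices with orthonormal rows. For $A\in\mathcal A$, let $f_A$ be the density of $AX$, and let $R_{i,k}(A)$ be the distance from $AX_i$ to its $k^{th}$ nearest neighbor among the other projected points. The estimator of Singh, Misra, Hnizdo, Fedorowicz, and Demchuk (2003), applied to the projected sample, is

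$$\hat H_k^{(n)}(A)=\frac1n\sum_{i=1}^n\ln\left[nvR_{i,k}(A)^q\right]-\Psi(k),\tag{1}$$

where $v$ is the volume of the unit ball of $R^q$ and $\Psi$ is the digamma function. The case $k=1$ goes back to Kozachenko and Leonenko (1987).

Theorems 8 and 11 of Singh et al. (2003) assert asymptotic unbiasedness and mean square consistency for $q=p$ and fixed $k$. Their argument passes from limit laws to moments, which requires assumptions on $f$. Bulinski and Dimitrov (2019) gave sufficient ones. For $k=1$ and finite $H(f)$, Devroye and Györfi (2022) proved that consistency in mean is equivalent to $E\ln(1+|X|)<\infty$, and they obtained strong consistency for bounded support. Under smoothness and tail conditions, Delattre and Fournier (2017) and Berrett, Samworth, and Yuan (2019) obtained rates and normal limits. All these results concern a single set of coordinates in a fixed dimension.

For empirical distribution functions, a search over projections is harmless when $p=o(n)$; see Diaconis and Freedman (1984) and Bickel, Kur, and Nadler (2018). The estimator (1) is more fragile, because a few nearly coincident points can dominate it. Put

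$$\Lambda_n=\frac{k^2\ln(n/k)}{n(k-p+q)}.\tag{2}$$

Our main result concerns log-concave densities that are isotropic, that is, have mean zero and identity covariance matrix. For fixed $q$, arbitrary $p=p_n$ and $p-q<k=o(n)$, we prove that

$$\inf_{A\in\mathcal A}\left[\hat H_k^{(n)}(A)-H(f_A)\right]=-\Lambda_n+o(1+\Lambda_n)\tag{3}$$

in every mean, and that the corresponding supremum tends to zero. In this class, the least admissible order $k=p-q+1$ is therefore uniformly consistent exactly when $p^2\ln n=o(n)$, whereas $k=2p$ is uniformly consistent whenever $p=o(n)$.

The error in (3) comes from $k+1$ observations lying very near an affine subspace of codimension $q$. The closest work on such configurations concerns the least singular value among the square row submatrices of a tall random matrix. Shmalo (2026) found its exponential rate for Gaussian entries. Yang, Wen, and Shmalo (2026) treated independent subgaussian entries with bounded density; see also Wen, Häggblom, and Yang (2026). That problem corresponds to $q=1$ and $k=p$. Here the codimension and the excess $k-p+q$ are general, the coordinates may be dependent, and all $n$ terms of (1) must be controlled. Like Yang et al., we test a large family of subspaces with an independent part of the sample.

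In Section 2, we first show that the estimator is uniformly consistent once its smallest terms are raised to a floor (Theorem 15). We then settle the case of fixed dimension without smoothness assumptions (Theorem 19), and finally prove (3) (Theorem 22). Section 3 gives examples, and Section 4 gives applications.

## 2. $k^{th}$ NEAREST NEIGHBOR ESTIMATOR OF THE ENTROPY OF PROJECTIONS

Throughout, $q$ is fixed and $k=k_n=o(n)$. We write

$$d=p-q,\qquad \ell=\ln\frac nk,\qquad T_i(A)=\ln\frac{nvR_{i,k}(A)^q}{k},\qquad r_t=\left(\frac{ke^t}{nv}\right)^{1/q}.$$

Thus $\ell\to\infty$, and $T_i(A)\le t$ means $R_{i,k}(A)\le r_t$. If $k>d$, then $p\le qk$. We treat two settings together, each with an auxiliary function $L$.

**(F)** The dimension $p$ and the density $f$ are fixed, and $L(x)=\ln^+f(x)+(p+1)\ln(1+|x|)$ satisfies $EL(X)<\infty$.

**(G)** The density $f=f_n$ is isotropic and log-concave on $R^{p_n}$, and $L\equiv0$.

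Positive constants $C,c$ may change from line to line. They depend only on $q$ in (G), and also on $p$ in (F). Matrices carry the operator norm. Put $L_i=L(X_i)$ and

$$K_m=\max_{|I|=m}\ \sup_{|\theta|=1}\frac1m\sum_{i\in I}e^{-L_i}|\theta\cdot X_i|,$$

where $I\subset\{1,\dots,n\}$. Note that $K_m$ is non-increasing in $m$.

Orthogonal projections of an isotropic log-concave vector are isotropic and log-concave. In dimensions at most $2q$, their densities $g$ satisfy

$$g(y)\le Ce^{-c|y|}\ \text{ for all }y,\qquad g(y)\ge c\ \text{ for }|y|\le c\tag{4}$$

(Lovász and Vempala, 2007; Kim and Samworth, 2016). We also use the fact that a subset of the unit ball of a $j$-dimensional normed space contains a $\rho$-net of itself with at most $(1+2/\rho)^j$ points.

**Lemma 5.** *In both settings the following hold, uniformly in $A$ and $n$.*

*(a) $P(L(X)\le u,\ AX\in S)\le Ce^u\operatorname{vol}(S)$ for $u\ge0$ and Borel sets $S$.*

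*(b) $\int|f_A(y+z)-f_A(y)|\,dy\to0$ as $z\to0$.*

*(c) The variables $\ln f_A(AX)$ are uniformly integrable.*

*(d) $P\big(K_m>C(\ln(en/m)+x)\big)\le e^{-mx}$ for $p/q\le m\le n$ and $x\ge0$.*

**Proof.** In (F), we have $f(x)\le e^u(1+|x|)^{-p-1}$ on $\{L\le u\}$, and integration along the kernel of $A$ gives (a). The integral in (b) is at most $\int|f(x+A^Tz)-f(x)|\,dx$. Also $K_m\le1$.

In (G), part (a) follows from (4). On a line parallel to $z$, the density $f_A$ is unimodal, so the integral in (b) along that line is at most $2|z|$ times the maximum of $f_A$ on it. By (4), the whole integral is at most $C|z|$. Next, (4) gives $Ee^{c|\theta\cdot X|}\le2$. A $1/2$-net of the sphere and Markov's inequality yield

$$P(K_m>y)\le(en/m)^m\,5^p\,2^me^{-cmy/2},$$

which proves (d).

For (c), the set $\{f_A>e^t\}$ has volume at most $e^{-t}$, so its probability is at most $P(L(X)>t/2)+Ce^{-t/2}$. The set $\{f_A<e^{-t}\}$ has probability at most $P(|AX|>e^{t/(2q)})+ve^{-t/2}$. In both settings $P(|AX|>e^u)\le P(L(X)>u)+Ce^{-u}$. These tail bounds are integrable in $t$. ∎

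Three elementary estimates will be used repeatedly. First, if $\Delta$ is a $q\times p$ matrix with $\|\Delta\|\le\rho$, then summing over its rows gives

$$\#\{i:L_i>u\text{ or }|\Delta X_i|>x\}\le\#\{i:L_i>u\}+qnK_ne^u\rho/x.\tag{6}$$

Second, a ball of radius $\rho\ge r$ in $R^q$ is covered by at most $(5\rho/r)^q$ sets of diameter $r$. Hence, in any finite configuration, this ball satisfies

$$\#\{\text{its points with fewer than }j\text{ others within distance }r\}\le(5\rho/r)^qj.\tag{7}$$

Third, let $(Y_i,\mathcal E_i)$, $i\le h$, be independent pairs of vectors in $R^j$, $j\le q$, and events, with $P(\mathcal E_i,\ Y_i\in S)\le b\operatorname{vol}(S)$ for all $S$. Markov's inequality for $\exp(-\sum|Y_i|/\rho)$ gives

$$P\Big(\text{all }\mathcal E_i\text{ occur},\ \sum_i|Y_i|\le h\rho\Big)\le(Cb\rho^j)^h.\tag{8}$$

Let $U_j$ be the $j^{th}$ smallest of $n-1$ independent uniform variables on $[0,1]$, independent of $X$. Define

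$$S_A=\ln(nU_k/k)-\ln f_A(AX).$$

Since $E\ln U_j=\Psi(j)-\Psi(n)$ and $\operatorname{Var}\ln U_j\le\pi^2/6$, the variables $S_A$ are uniformly integrable, and

$$ES_A=H(f_A)+\Psi(k)-\ln k+\ln n-\Psi(n).$$

Let $\tau_M$ denote truncation to $[-M,M]$. The next lemma deals with the moderate terms of (1).

**Lemma 9.** *Assume (F) or (G), and $p\ell=o(n)$. For fixed $M,\eta>0$, outside an event of probability exponentially small in $n$,*

$$\sup_A\Big|\frac1n\sum_i\tau_M(T_i(A))-E\tau_M(S_A)\Big|\le\eta.$$

**Proof.** Fix a real $t$ and $\varepsilon\in(0,1/2)$, and let $h=\lfloor\varepsilon^2k\rfloor$. Put $F_A(t)=n^{-1}\#\{i:T_i(A)>t\}$ and

$$\Phi^\pm(A,t)=\frac1{n(h+1)}\sum_{j=0}^h\#\{i:R_{i,k\pm j}(A)>r_t\}.$$

Then $\Phi^-\le F_A\le\Phi^+$.

Inserting a point in the projected sample affects only those points within distance $r_t$ of it that had fewer than $2k$ others within distance $r_t$. By (7) there are at most $Ck$ of them, and the contribution of each to $n\Phi^\pm$ changes by at most $1/(h+1)$. Thus replacing one point changes $\Phi^\pm$ by at most $C/(\varepsilon^2n)$. The bounded differences inequality (McDiarmid, 1989) gives

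$$P(|\Phi^\pm-E\Phi^\pm|>\varepsilon)\le2e^{-c\varepsilon^6n}.$$

Let $\bar f_A(y)$ be the average of $f_A$ over the ball of radius $r_t$ about $y$. Conditioning on $AX_1$ shows that

$$P(R_{1,j}(A)>r_t)=P\big(\ln(nU_j/k)-\ln\bar f_A(AX)>t\big).$$

By Lemma 5(b), $E|\bar f_A(AX)/f_A(AX)-1|\to0$ uniformly in $A$. For $|j-k|\le h$ we have $E|\ln(U_j/U_k)|=|\Psi(j)-\Psi(k)|\le2\varepsilon^2$. Therefore, for large $n$ and all $A$,

$$P(S_A>t+2\varepsilon)-3\varepsilon\le E\Phi^\pm(A,t)\le P(S_A>t-2\varepsilon)+3\varepsilon.\tag{10}$$

Choose a constant $u\ge0$ with $P(L(X)>u)\le\varepsilon^3$. Put $x=\varepsilon r_{t-1}/(2q)$ and $\rho=\varepsilon^3xe^{-u}$, and suppose $\|A-A'\|\le\rho$. By (6), the fraction of indices with $|(A-A')X_i|>x$ is at most

$$W=n^{-1}\#\{i:L_i>u\}+q\varepsilon^3K_n.$$

Replace $AX_i$ by $A'X_i$ at these indices. All pairwise distances are then within $2x$ of those under $A'$. For $t'\ge t-1$ we have $r_{t'}+2x\le r_{t'+\varepsilon}$, and so

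$$\Phi^\pm(A,t'+\varepsilon)\le\Phi^\pm(A',t')+C\varepsilon^{-2}W.\tag{11}$$

By Lemma 5(d) and the binomial tail bound, $EW\le C\varepsilon^3$, and $W\le C\varepsilon^3$ outside an event of exponentially small probability.

A $\rho$-net of $\mathcal A$ has $e^{O(p\ell)}=e^{o(n)}$ points, so the concentration bound holds on the whole net at the levels $t\pm\varepsilon$. Use (11) to pass from $A$ to the net, and the expectation of (11) to pass back. With (10) this gives, simultaneously for all $A$,

$$P(S_A>t+4\varepsilon)-C\varepsilon\le F_A(t)\le P(S_A>t-4\varepsilon)+C\varepsilon.$$

Apply this on a grid of spacing $\varepsilon$ covering $[-M,M]$, and integrate using monotonicity in $t$. Since $\tau_M(y)=-M+\int_{-M}^M1\{y>t\}\,dt$, the supremum in the lemma is at most $C(M+1)\varepsilon$. ∎

For the extreme terms, define

$$N_A(t)=\#\{i:T_i(A)\le-t\},\qquad B_A(x,y)=\frac1n\int_x^yN_A(t)\,dt.$$

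**Lemma 12.** *Assume (F) or (G), and $p\ell^2=o(n)$. There are a constant $t_0$ and random variables $e_{n,M}$ such that, for large $n$, all integers $M\ge t_0$, all $A$ and all $b\ge M$,*

$$\frac1n\sum_i(T_i(A)-M)^+\le e_{n,M},\qquad B_A(M,b)\le e_{n,M}+\frac{Cpb}n.$$

*Moreover, $\lim_M\limsup_ne_{n,M}=0$ almost surely, and $\lim_M\limsup_nEe_{n,M}^\nu=0$ for every $\nu\ge1$ with $EL(X)^\nu<\infty$.*

**Proof.** Let $t>0$ and $\rho=e^{t/(2q)}$, and let $O$ be the number of indices with $|AX_i|>\rho$. If $r_t\le2\rho$, then (7) gives

$$nF_A(t)\le(10\rho/r_t)^qk+O\le Cne^{-t/2}+O.$$

If $r_t>2\rho$, then $nF_A(t)\le2O$. Indeed, either $O\ge n/2$, or more than $k$ points lie in the ball of radius $\rho$ and all of these have $T_i(A)\le t$. By (6) with $\Delta=A$ and $u=t/(4q)$,

$$nF_A(t)\le Cn(1+K_n)e^{-t/(4q)}+2\#\{i:L_i>t/(4q)\}.\tag{13}$$

Put $a=\ell+(\ln n)/p$. We claim that for each integer $t\ge t_0$, outside an event $\mathcal B_t$ of probability at most $2n^{-2}e^{-t}$,

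$$\sup_AN_A(t)\le C\left[ne^{-t/4}+\#\{i:L_i>t/2\}+p(1+a/t)\right].\tag{14}$$

Let $r=r_{-t}$, and take an $re^{-2t}$-net of $\mathcal A$ with at most $e^{Cp(\ell+t)}$ points. By Lemma 5(d), $K_n\le Ct$ except with probability $e^{-nt}\le n^{-2}e^{-t}$. Given $A$, let $A'$ be a nearest point of the net. Call $i$ *bad* if $L_i>t/2$ or $|(A-A')X_i|>r$. By (6), at most $\#\{i:L_i>t/2\}+Cne^{-t}$ indices are bad.

Let $k_0=\lceil k/2\rceil$. A *group* is a set of $k_0+1$ indices, none bad, whose images under $A$ have diameter at most $2r$. Take a maximal family of disjoint groups, say $m$ of them. Call an index *marked* if it is bad or belongs to this family.

By maximality, every ball of radius $r$ contains at most $k_0$ unmarked points. An unmarked point with $R_{i,k}(A)\le r$ therefore has at least $k+1-k_0\ge k_0$ marked points within distance $r$. Each marked point is within distance $r$ of at most $k_0$ unmarked ones. Double counting shows that $N_A(t)$ is at most twice the number of marked indices, so

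$$N_A(t)\le2\#\{\text{bad indices}\}+4mk_0.$$

Under $A'$, each group has diameter at most $4r$, and its members have $L_i\le t/2$. Fix $A'$ and $m$, and condition on one point of each group. By Lemma 5(a), the probability that $m$ such disjoint sets exist is at most

$$\binom nm\binom n{k_0}^m\left(C\frac kne^{-t/2}\right)^{mk_0}\le\left[\frac{en}m\left(Ce^{-t/2}\right)^{k_0}\right]^m.$$

If $mk_0\ge ne^{-t/4}$, then $en/m\le(e^2e^{t/4})^{k_0}$, and the bound is at most $e^{-tmk_0/8}$ for $t\ge t_0$. Take the least $m$ with $mk_0\ge ne^{-t/4}+C_1p(1+a/t)$. For a large constant $C_1$, the sum of these probabilities over the net is at most $n^{-2}e^{-t}$. This proves (14).

Let $Z_n=\sum_{t\ge t_0}1_{\mathcal B_t}$. Then $Z_n\to0$ almost surely by the Borel–Cantelli lemma, and in every mean by Minkowski's inequality. Integrate (13) over $t>M$. Sum (14) over the integers in $[M,b]$, using $N_A(t)\le n$ on $\mathcal B_t$ and $\sum_{1\le t\le b}(1+a/t)\le2b+a^2$. The required inequalities follow with

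$$e_{n,M}=C(1+K_n)e^{-cM}+\frac Cn\sum_i(L_i-cM)^++\frac{Cpa^2}n+Z_n.$$

Here $pa^2\le2p\ell^2+2\ln^2n=o(n)$. The limits follow from Lemma 5(d), the strong law of large numbers and Minkowski's inequality. ∎

Call a sequence *negligible* if it tends to zero almost surely, and in $\nu^{th}$ mean for every $\nu\ge1$ with $EL(X)^\nu<\infty$. Consider the floored estimator

$$\tilde H_k^{(n)}(A)=\frac1n\sum_i\max\{T_i(A),-\ell\}+\ln k-\Psi(k).$$

It is obtained from (1) by raising each volume $vR_{i,k}(A)^q$ to at least $(k/n)^2$.

**Theorem 15.** *Assume (F) or (G), $k=o(n)$ and $p\ell^2=o(n)$. Then $\xi_n=\sup_A|\tilde H_k^{(n)}(A)-H(f_A)|$ is negligible.*

**Proof.** For $\ell\ge M$, the difference $\tilde H_k^{(n)}(A)-H(f_A)$ equals

$$\Big[\frac1n\sum_i\tau_M(T_i(A))-E\tau_M(S_A)\Big]+\big[E\tau_M(S_A)-ES_A\big]+\ln n-\Psi(n)+\frac1n\sum_i(T_i(A)-M)^+-B_A(M,\ell).$$

Let $n\to\infty$ and then $M\to\infty$. The first bracket is bounded by $2M$ and is handled by Lemma 9. The second is handled by uniform integrability, and the last two terms by Lemma 12. ∎

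The condition $p\ell^2=o(n)$ is automatic when $k>d$, since then $p\le qk$. We now remove the floor. Write $D(A)=\hat H_k^{(n)}(A)-H(f_A)$. Since $\hat H_k^{(n)}(A)=\tilde H_k^{(n)}(A)-B_A(\ell,\infty)$,

$$-\xi_n-B_A(\ell,\infty)\le D(A)\le\xi_n-B_A(\ell,\infty).\tag{16}$$

Let $t^*=\sup_A\max_i(-T_i(A))^+$ and $\zeta_n=\min_{t_0\le M\le\ell}e_{n,M}$. By Lemma 12, $\zeta_n$ is negligible, and for all $A$ and $b\ge\ell$,

$$B_A(\ell,b)\le\zeta_n+\frac{Cpb}n,\qquad B_A(\ell,\infty)\le\zeta_n+\frac{Cp(\ell+t^*)}n.\tag{17}$$

For large $n$ we have $2r_{-t}\le e^{-t/q}$ for all $t$. Thus $T_i(A)\le-t$ produces $k+1$ projected points of diameter at most $e^{-t/q}$. The following lemma bounds the chance of such a cluster. It balances a net against small ball probabilities, as in Rudelson and Vershynin (2009), using a net of the Grassmann manifold of the size found by Szarek (1982).

**Lemma 18.** *Assume (F) or (G). Let $j\in\{1,2\}$, $d+j<m\le n$, $0<\delta\le1$, $u\ge0$ and $K\ge1$. Consider the event that there are $A\in\mathcal A$ and a set $I$ of $m$ indices such that:*

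*(i) $L_i\le u$ on $I$, and $\sum_{i\in I}|\theta\cdot X_i|\le Km$ for all unit vectors $\theta$;*

*(ii) $I$ splits into $j$ non-empty parts, each with image under $A$ of diameter at most $\delta$.*

*Its probability is at most $(Ce^uK^qn/m)^m\,\delta^{q(m-j-d)}$.*

**Proof.** Choose $A_0$ within $1/2$ of $A$ from a fixed net of $\mathcal A$ with at most $5^{pq}$ points. Let the $d\times p$ matrix $A_1$ complete $A_0$ to an orthogonal matrix. Since $\|AA_0^T-\mathrm{Id}\|\le1/2$ and $\|AA_1^T\|\le1/2$,

$$(AA_0^T)^{-1}A=A_0+VA_1\quad\text{with }\|V\|\le1.$$

Choose $V'$ within $\delta$ of $V$ from a net with at most $(3/\delta)^{qd}$ points. Put $A'=(\mathrm{Id}+V'V'^T)^{-1/2}(A_0+V'A_1)$ and $\Delta=(V'-V)A_1$. Then $A'\in\mathcal A$, $\|\Delta\|\le\delta$, and

$$|A'x|\le2|Ax|+|\Delta x|\quad\text{for all }x.$$

As $p\le qm$, there are at most $C^m\delta^{-qd}$ possible matrices $A'$.

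In each part, take as center an index minimizing $|\Delta X_i|$, and let $i'$ denote the center of the part containing $i$. Then

$$\sum_{i\in I}|A'(X_i-X_{i'})|\le2m\delta+2\sum_{i\in I}|\Delta X_i|\le4qKm\delta.$$

Fix $A'$, the set $I$, the parts and the centers, and condition on the center points. By Lemma 5(a) and (8), this inequality and the bounds $L_i\le u$ hold together with probability at most $(Ce^uK^q\delta^q)^{m-j}$. There are at most $(en/m)^m2^mm^2$ choices of $I$, parts and centers. A union bound completes the proof. ∎

The following theorem settles the case of fixed dimension. With $q=p$ and $\nu=1,2$, it gives the conclusions of Singh et al. (2003) under explicit conditions.

**Theorem 19.** *Let $p$ and $f$ be fixed, with $E|\ln f(X)|<\infty$.*

*(a) If $E\ln(1+|X|)<\infty$ and $p-q<k=o(n)$, then every $H(f_A)$ is finite, and $\sup_A|D(A)|\to0$ almost surely and in mean. The convergence holds in $\nu^{th}$ mean, $\nu\ge1$, if $\ln^+f(X)$ and $\ln(1+|X|)$ have finite $\nu^{th}$ moments.*

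*(b) If $k\le p-q$, then $\inf_A\hat H_k^{(n)}(A)=-\infty$ for every sample with $n>k$.*

*(c) If $E\ln(1+|X|)=\infty$ and $k$ is fixed, there is an $A$ for which $\hat H_k^{(n)}(A)$ almost surely has no finite limit, and $E|\hat H_k^{(n)}(A)|=\infty$ for all $n\ge k+2$.*

**Proof.** (a) Setting (F) holds, and Lemma 5(c) gives finiteness. If $t^*>t$, some $d+2$ projected points have diameter at most $e^{-t/q}$. Apply Lemma 18 with $m=d+2$, $j=1$ and $K=e^u$. Such a cluster with all $L_i\le u$ has probability at most $Cn^me^{(q+1)mu-t}$. Take $t=(m+2)\ln n+((q+1)m+1)u+x$ and sum over the integers $u\ge0$. This gives

$$P\Big(t^*>C\big(1+\ln n+\max_iL_i\big)+x\Big)\le Cn^{-2}e^{-x},\qquad x\ge0.$$

Since $\max_iL_i/n$ is negligible, so is $t^*/n$. Now use (16) and (17).

(b) The differences $X_i-X_1$, $i\le k+1$, span at most $d$ dimensions. Some $A\in\mathcal A$ annihilates them, and then $R_{1,k}(A)=0$.

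(c) Choose a coordinate projection $A$ such that $Y_i=AX_i$ has $E\ln^+|Y_i|=\infty$. If $n\ge k+2$ and $|Y_n|>3\max_{i<n}|Y_i|$, adding $Y_n$ leaves the earlier neighbor distances unchanged. Its own neighbor distance is at least $2|Y_n|/3$. Hence

$$n\hat H_k^{(n)}(A)-(n-1)\hat H_k^{(n-1)}(A)\ge q\ln|Y_n|-C_k,$$

with $C_k$ not depending on $n$. Conditioning on $Y_1,\dots,Y_{n-1}$ proves the assertion about the mean.

Put $M_n=\max_{i\le n}\ln|Y_i|$. By the Borel–Cantelli lemma, $\limsup M_n/n=\infty$ almost surely. Thus $M_n>\max\{M_{n-1}+\ln3,\,n\}$ infinitely often, for otherwise $M_n=O(n)$. At these times the displayed increment is at least $qn-C_k$. A finite limit would make it $o(n)$. ∎

To prove (3), we must also show that thin clusters occur. The next lemma turns a small probability into one close to 1, at the cost of a few coordinates. Its coordinate-by-coordinate proof is of the kind used by Etesami, Mahloujifar, and Mahmoody (2020).

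**Lemma 20.** *Let $Z_1,\dots,Z_N$ be independent with law $\mu$ on $R^p$. Let $\Gamma\subset(R^p)^m$ be a Borel set with $\mu^m(\Gamma)\ge e^{-\beta m}$, and let $w>2$. With probability at least $1-wm/N$, there is a point of $\Gamma$ all but at most $m(\beta+\ln2)/\ln w$ of whose $m$ coordinates are variables $Z_j$ with distinct indices.*

**Proof.** Extend $(Z_j)$ to an infinite independent sequence. We choose $x_1,\dots,x_m$ successively. Let $g>0$ be the measure of the section of $\Gamma$ determined by the coordinates already chosen, and let $g(x)$ be the corresponding measure when $x$ is chosen next. Thus $\int g(x)\,d\mu(x)=g$.

Put $V=\{x:g(x)\ge g/2\}$. If $\mu(V)\ge1/w$, read unused variables $Z_j$ until one lies in $V$, and choose it. On average this uses at most $w$ variables.

If $\mu(V)<1/w$, then $\int_Vg(x)\,d\mu(x)\ge g/2$ shows that $\{x:g(x)\ge wg/2\}$ has positive measure. Draw the next coordinate from $\mu$ conditioned on this set, using independent randomness. Call this step exceptional.

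The final section has positive measure, so the chosen point lies in $\Gamma$. If $J$ steps are exceptional, then $1\ge e^{-\beta m}2^{-m}w^J$, which is the required bound on $J$. By Markov's inequality, more than $N$ variables are read with probability at most $wm/N$. ∎

From now on, $s=k-d\ge1$, so that $\Lambda_n=k^2\ell/(ns)$. We say that an event holds *with high probability* if its probability tends to 1.

**Lemma 21.** *Assume (G) and $s=o(k)$. Fix $\varepsilon\in(0,1/4)$, and put*

$$m=s+\lfloor\varepsilon s\rfloor,\qquad\delta^q=\exp\{-(1-2\varepsilon)k\ell/m\}.$$

*With high probability, some $A\in\mathcal A$ maps $k+1$ sample points into a ball of radius $\delta$.*

**Proof.** Here $k\to\infty$, $d\sim k$ and $\delta\to0$. Let $\mu$ be the law of $X$. Let $I,J$ range over the subsets of $\{1,\dots,\lfloor n/2\rfloor\}$ of size $d+1$. Their number is $N=\exp\{(1+o(1))k\ell\}$.

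Almost surely, the points indexed by $I$ span an affine subspace $\Pi_I$ of dimension $d$. Let $O_I$ be its $q$-dimensional normal space, and let $A_I\in\mathcal A$ have row space $O_I$. Put

$$V_I=\{x:\operatorname{dist}(x,\Pi_I)\le\delta\}.$$

It suffices to find an $I$ for which $V_I$ contains $s$ points of the second half of the sample.

*The mass of one tube.* Call $I$ central if $\operatorname{dist}(0,\Pi_I)\le c_0/2$, where $c_0$ is the radius in the lower bound of (4). For central $I$, that bound gives $\mu(V_I)\ge c\delta^q$.

Take $i\in I$. The normal space of the affine span of the other $d$ points has dimension $q+1$, contains $O_I$, and is independent of $X_i$. The projection of $X_i$ onto it has length at least $\operatorname{dist}(0,\Pi_I)$. By (4), $I$ is central with probability at least $c$.

The fraction of central sets is a U-statistic of order $d+1$ with a kernel in $[0,1]$. Its variance is at most $(d+1)/\lfloor n/2\rfloor\to0$ (Hoeffding, 1948). Thus, with high probability, this fraction is at least $c/2$.

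*The intersection of two tubes.* Let

$$\sigma_{IJ}=\min\{\operatorname{dist}(\theta,O_I):\theta\in O_J,\ |\theta|=1\}.$$

If $\sigma_{IJ}>0$, the map $x\mapsto(A_Ix,A_Jx)$ on the $2q$-dimensional space $O_I+O_J$ has absolute determinant

$$\det(\mathrm{Id}-A_JA_I^TA_IA_J^T)^{1/2}\ge\sigma_{IJ}^q.$$

The upper bound in (4), in dimensions $q$ and $2q$, therefore gives

$$\mu(V_I\cap V_J)\le C\delta^{2q}\max\{\delta,\sigma_{IJ}\}^{-q}.$$

We show that, with high probability,

$$Q:=N^{-2}\sum_{I,J}\max\{\delta,\sigma_{IJ}\}^{-qm}\le\ell^{Cm}.$$

For each $I$, at most $2^k(en/(\varepsilon k))^{\varepsilon k}=e^{(\varepsilon+o(1))k\ell}$ sets $J$ have $|J\setminus I|<\varepsilon k$. Since $\delta^{-qm}=e^{(1-2\varepsilon)k\ell}$, these pairs contribute at most 1 to $Q$ for large $n$.

For any other pair, select $h=\lfloor\varepsilon k/2\rfloor$ disjoint pairs $(i,i')$ in $J\setminus I$. By Lemma 5(d), the event $\mathcal E=\{K_k\le C\ell\}$ holds with high probability. Let $\alpha\le1/2$, and take an $\alpha$-net of the unit sphere of $O_I$. It has at most $(3/\alpha)^q$ points and depends only on the observations indexed by $I$.

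If $\sigma_{IJ}\le\alpha$, some unit vector $\theta\in O_J$ is within $3\alpha$ of a point $\theta_1$ of this net. Since $\theta\cdot X_i$ is constant on $J$, on $\mathcal E$ we have

$$\sum_{(i,i')}|\theta_1\cdot(X_i-X_{i'})|\le C\alpha k\ell.$$

Given the observations indexed by $I$, the variables $\theta_1\cdot(X_i-X_{i'})$ are independent, with densities bounded by $C$. By (8), with $\kappa=C\ell/\varepsilon$,

$$P(\sigma_{IJ}\le\alpha,\ \mathcal E)\le(3/\alpha)^q(\kappa\alpha)^h.$$

Hence $P(\kappa\sigma_{IJ}\le x,\ \mathcal E)\le(3\kappa)^qx^{h-q}$ for $0<x\le1$. For large $n$ we have $h-q\ge2qm$, and integration gives

$$E\big[\sigma_{IJ}^{-qm}1_{\mathcal E}\big]\le\kappa^{qm}\big(1+(3\kappa)^q\big).$$

Thus $E[Q1_{\mathcal E}]\le\ell^{Cm}$ for large $n$. Markov's inequality proves the bound on $Q$, with a larger $C$.

*The second half of the sample.* Condition on a first half for which the bounds on $Q$ and on the fraction of central sets hold. Let $\Gamma=\bigcup_IV_I^m$, where $V_I^m$ is the Cartesian power, and let $\phi=N^{-1}\sum_{I\text{ central}}1_{V_I^m}$. Then

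$$\int\phi\,d\mu^m\ge c(c\delta^q)^m,\qquad\int\phi^2\,d\mu^m\le(C\delta^{2q})^mQ.$$

The Cauchy–Schwarz inequality yields $\mu^m(\Gamma)\ge\ell^{-Cm}$.

Apply Lemma 20 to the second half of the sample, with $\beta=C\ln\ell$ and $w=(n/k)^{1/2}$. The failure probability is at most $2wm/n\to0$. The number of exceptional coordinates is at most $Cm(\ln\ell)/\ell\le\varepsilon s$ for large $n$. Being an integer, it is at most $m-s$. So some $V_I$ contains $s$ points of the second half. Together with the $d+1$ points indexed by $I$, they form the required cluster under $A_I$. ∎

We can now prove the main result.

**Theorem 22.** *Fix $q$. For each $n$, let the observations be independent with a common isotropic log-concave density on $R^p$, where $p=p_n\ge q$. Let $p-q<k=o(n)$, and define $\Lambda_n$ by (2). Then, for every $\nu\ge1$,*

$$E\Big|\sup_AD(A)\Big|^\nu\to0,\qquad E\left|\frac{\inf_AD(A)+\Lambda_n}{1+\Lambda_n}\right|^\nu\to0.$$

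*In particular, $\sup_A|D(A)|\to0$ in probability, or in mean square, if and only if $\Lambda_n\to0$.*

**Proof.** Let $B^*=\sup_AB_A(\ell,\infty)$. By (16), $|\inf_AD(A)+B^*|\le\xi_n$. So the second assertion reduces to showing that $(B^*-\Lambda_n)/(1+\Lambda_n)\to0$ in every mean.

Apply Lemma 18 with $m=k+1$, $j=1$, $u=0$ and $K=C(\ell+x)$. Together with Lemma 5(d), it gives, for large $n$ and all $t,x\ge0$,

$$P(t^*>t)\le e^{-kx}+\exp\big\{(k+1)\big(\ell+C\ln(1+\ell+x)\big)-st\big\}.\tag{23}$$

For $t=C_1k(\ell+x)/s$ with $C_1$ large, the right side is at most $2e^{-x}$. Therefore $E(kt^*/n)^\nu=O(\Lambda_n^\nu)$ for every $\nu$. By (17) and $p\le qk$,

$$\big(E(B^*)^\nu\big)^{1/\nu}\le o(1)+O(\Lambda_n).$$

This proves the required limit when $\Lambda_n\to0$. It also shows that convergence in probability suffices in general.

Passing to subsequences, we may now assume that $\Lambda_n$ is bounded away from zero. Then $s/k=k\ell/(n\Lambda_n)\to0$, and so $k\to\infty$. Fix $\varepsilon\in(0,1/4)$.

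*Lower bound.* The $k+1$ points given by Lemma 21 have $R_{i,k}(A)\le2\delta$. Hence, with high probability,

$$B^*\ge\frac kn\left[\frac{(1-2\varepsilon)k\ell}{(1+\varepsilon)s}-2\ell-C\right]\ge(1-3\varepsilon)\Lambda_n-o(1).$$

*Upper bound.* Taking $x=\ell$ in (23) shows that $t^*\le(1+\varepsilon)k\ell/s$ with high probability. Put $b=4\ell/\varepsilon$ and $m=\lceil(1+\varepsilon)k\rceil$, and suppose that $N_A(b)\ge m$ for some $A$.

Consider the projected points with $T_i(A)\le-b$. If all their pairwise distances are at most $2r_{-b}$, they give $m$ points in one set of diameter at most $e^{-b/q}$. Otherwise, two of them are centers of disjoint balls of radius $r_{-b}$, each containing at least $k+1$ points. This gives $m$ points in two sets of diameter at most $e^{-b/q}$.

For large $n$ and $j\le2$, we have $m\le2k$ and $m-j-d\ge3\varepsilon k/4$. By Lemmas 18 and 5(d), the probability of either configuration is at most

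$$e^{-k\ell}+2\exp\{2k(\ell+C\ln\ell)-3k\ell\}\to0.$$

Thus $\sup_AN_A(b)\le(1+\varepsilon)k$ with high probability. By (17), with high probability,

$$B^*\le\zeta_n+\frac{Cpb}n+\frac{(1+\varepsilon)kt^*}n\le\zeta_n+o(1)+(1+\varepsilon)^2\Lambda_n.$$

Since $\varepsilon$ is arbitrary, the second assertion follows.

For the first assertion, (16) gives $\sup_AD(A)\le\xi_n$. Conversely, the supremum is at least $D(A_0)$, where $A_0$ projects onto the first $q$ coordinates. Apply the second assertion to the vectors $A_0X_i$. For them the dimension is $q$, and (2) becomes $k\ell/n\to0$. Hence $D(A_0)\to0$ in every mean. The criterion for uniform consistency follows from the two assertions. ∎

**Remark 24.** *The constant in (3) has a simple explanation. The logarithm of the number of possible clusters is about $k\ell$. After a subspace has been fitted, each cluster must satisfy $s$ further conditions. When $s=o(k)$, the thinnest cluster therefore has projected log-volume about $-k\ell/s$, and its points carry weight about $k/n$ in (1). We do not treat growing $q$, or $k$ proportional to $n$.*

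## 3. EXAMPLE

Let $X$ be standard normal, and take $q=1$ and $k=p=\lfloor\lambda\sqrt{n/\ln n}\rfloor$ with $\lambda>0$. Every projection has entropy $\frac12\ln(2\pi e)$, and $\Lambda_n\to\lambda^2/2$. By Theorem 22,

$$\min_A\hat H_k^{(n)}(A)\to\frac12\ln(2\pi e)-\frac{\lambda^2}2$$

in every mean. The search thus reports a direction that is not normal, although the empirical distribution functions of all projections converge uniformly to the normal one.

More generally, in setting (G), let $p=\lfloor n^\alpha\rfloor$ and $k=p-q+\lceil n^\beta\rceil$ with $0\le\beta<\alpha<1$. Then $\Lambda_n\sim(1-\alpha)n^{2\alpha-\beta-1}\ln n$. Uniform consistency holds exactly when $\beta>2\alpha-1$.

For $n=15{,}000$, $p=100$ and $q=1$, the values of $\Lambda_n$ at $k=100$, $110$ and $200$ are $3.34$, $0.36$ and $0.11$. These are values of the leading term (2), and are not finite sample guarantees.

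## 4. APPLICATIONS

Minimum entropy projection pursuit selects a minimizer $\hat A$ of $\hat H_k^{(n)}$. It satisfies

$$0\le H(f_{\hat A})-\inf_AH(f_A)\le2\sup_A|D(A)|.$$

The selected projection is therefore asymptotically optimal, and its reported entropy is asymptotically unbiased, under Theorem 19(a), or under Theorem 22 with $\Lambda_n\to0$. For isotropic log-concave data, $k=2p$ achieves this whenever $p=o(n)$.

If a fixed $k$ is preferred, such as the value $k=4$ recommended by Singh et al. (2003), the floored estimator may be used. By Theorem 15, it is uniformly consistent for isotropic log-concave data whenever $p\ln^2n=o(n)$.

Finally, consider rotating a fixed number $p$ of molecular coordinates, regarded as a vector in $R^p$, to make them as nearly independent as possible. Suppose that $E|\ln f(X)|$ and $E\ln(1+|X|)$ are finite. For an orthogonal matrix with rows $w_1,\dots,w_p$, the mutual information of the new coordinates is $\sum_jH(f_{w_j})-H(f)$. Choose the matrix to minimize $\sum_j\hat H_k^{(n)}(w_j)$, with $p\le k=o(n)$. By Theorem 19(a), the resulting mutual information converges almost surely to its infimum over all rotations. If $k<p$, the criterion has infimum $-\infty$ for every sample. For four coordinates, such as the torsional angles of diethyl ether studied by Singh et al. (2003), $k=4$ is thus the smallest order for which this procedure is valid.
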